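# A Cycle-Optimal Katsuno-Mendelzon-Style Characterization of AGM Base Revision, with a Trichotomy for Replicable Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Falakh, Rudolph and Sauerwald showed that AGM base revision in any monotonic logic is minimization over total, possibly cyclic, preference relations. For finite bases, we determine which cycles are unavoidable. For every monotonic logic, we strengthen their theorem by excluding all strict cycles shorter than an invariant of the logic, its *girth*. This bound is optimal.

Our main result concerns *replicable* logics, in which bases have independent copies, as they do over fresh symbols. For these logics the girth is 3, 4 or infinite, and each value occurs. A condition on three bases decides whether total preorders suffice. If they do not, the finite patterns of strict preference that an operator can force are either all oriented graphs, or exactly those without a directed triangle. Moreover, in a replicable logic, capturing total preorders takes no additional postulate, takes one, or is impossible with finitely many universal postulates.

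## 1 Introduction

An agent who revises her beliefs is commonly thought to settle on the most plausible worlds that fit the new information. Katsuno and Mendelzon (KM) [10] justified this picture for finite propositional logic. There, the postulates of Alchourrón, Gärdenfors and Makinson (AGM) [1] hold exactly for the operators that minimize over faithful total preorders.

In Horn logic, however, the postulates permit cyclic preferences [5]. Falakh, Rudolph and Sauerwald [7] recovered a representation theorem for all monotonic logics by giving up transitivity. The article that supersedes their report [8] also shows that total preorders suffice exactly when the logic has no *critical loop* of any length.

These results do not say how much order survives when a critical loop exists. They also require loops of unbounded length to be examined, and they do not say when finitely many additional postulates restore transitivity. We address these questions for finite bases, with the following contributions:

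- For every monotonic logic, we strengthen the representation theorem of [7, 8] by an optimal lower bound on the length of strict cycles (Theorem 3).
- For replicable logics, we show that this bound is 3, 4 or $\infty$, and we determine the strict patterns that can be forced. One condition on three bases replaces the unbounded loop criterion (Theorem 7).
- For replicable logics, we determine when total preorder representability has a finite universal axiomatization. Whenever it does, one fixed postulate suffices (Theorem 12).

The replicable logics include the usual propositional fragments, constraint languages and equality-free first-order fragments over infinite vocabularies. Theorem 3 comes from tracking lengths in arguments of the kind used in [7, 8]. The main new tool, behind Theorems 7 and 12, is the probabilistic separation lemma (Lemma 9).

## 2 Preliminaries

We work in ZFC. A *logic* $\mathbb L=(\mathcal L,\Omega,\models)$ consists of a set of sentences, a nonempty set of worlds and a satisfaction relation. A *base* is a finite, possibly empty, set $\Gamma\subseteq\mathcal L$. Its set of models is $[\![\Gamma]\!]$. Consistency, entailment and equivalence are defined through models.

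Sets of the form $[\![\Gamma]\!]$ are *definable*. The family $\mathcal D$ of definable sets contains $\Omega$ and is closed under finite intersections. Two sets *meet* if they intersect.

A *base change operator* $\circ$ maps pairs of bases to bases. It is an *AGM operator* if it satisfies:

- (G1) $\mathcal K\circ\Gamma\models\Gamma$.
- (G2) If $\mathcal K\cup\Gamma$ is consistent, then $\mathcal K\circ\Gamma\equiv\mathcal K\cup\Gamma$.
- (G3) If $\Gamma$ is consistent, so is $\mathcal K\circ\Gamma$.
- (G4) If $\mathcal K_1\equiv\mathcal K_2$ and $\Gamma_1\equiv\Gamma_2$, then $\mathcal K_1\circ\Gamma_1\equiv\mathcal K_2\circ\Gamma_2$.
- (G5) $(\mathcal K\circ\Gamma_1)\cup\Gamma_2\models\mathcal K\circ(\Gamma_1\cup\Gamma_2)$.
- (G6) If $(\mathcal K\circ\Gamma_1)\cup\Gamma_2$ is consistent, then $\mathcal K\circ(\Gamma_1\cup\Gamma_2)\models(\mathcal K\circ\Gamma_1)\cup\Gamma_2$.

For a total relation $\preceq$ on $\Omega$, write $x\prec y$ if $y\not\preceq x$, and put
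$$\min(X,\preceq)=\{x\in X\mid x\preceq y\text{ for all }y\in X\}.$$
A *strict cycle of length $n$* is a sequence $x_0\prec\dots\prec x_{n-1}\prec x_0$. An *oriented graph* is a finite set with an asymmetric relation $\to$. It is a *tournament* if any two distinct vertices are joined by an arc.

## 3 Base Revision in Arbitrary Logics

We recall the result to be strengthened.

**Definition 1 (representation).** An *assignment* gives each base $\mathcal K$ a total relation $\preceq_{\mathcal K}$ on $\Omega$. It is

- *faithful* if no model of $\mathcal K$ is strictly below another, every model of $\mathcal K$ is strictly below every non-model, and equivalent bases receive the same relation;
- *min-complete* if $\min(X,\preceq_{\mathcal K})\ne\emptyset$ for all $\mathcal K$ and all nonempty $X\in\mathcal D$;
- *min-retractive* if, for all $\mathcal K$ and $X\in\mathcal D$, every $y\in X$ with $y\preceq_{\mathcal K}x$ for some $x\in\min(X,\preceq_{\mathcal K})$ is itself in $\min(X,\preceq_{\mathcal K})$;
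- *min-friendly* if it is min-complete and min-retractive;
- *compatible* with $\circ$ if $[\![\mathcal K\circ\Gamma]\!]=\min([\![\Gamma]\!],\preceq_{\mathcal K})$ for all $\mathcal K,\Gamma$.

A *representation* of $\circ$ is a min-friendly faithful assignment compatible with $\circ$. The operator is *total preorder representable* if it has a representation consisting of transitive relations.

**Theorem 1 (Falakh, Rudolph and Sauerwald [7, 8]).** *In every logic, a base change operator satisfies (G1)–(G6) iff it has a representation.*

## 4 The Approach

We fix the prior base and study the resulting map on model sets.

**Definition 2 (selection).** A *selection* is a map $c:\mathcal D\to\mathcal D$ such that, for all $X,Y\in\mathcal D$:

- (S1) $c(X)\subseteq X$, and $c(X)\neq\emptyset$ if $X\ne\emptyset$.
- (S2) If $Y\subseteq X$ and $Y$ meets $c(X)$, then $c(Y)=c(X)\cap Y$.

An AGM operator yields selections $c_{\mathcal K}([\![\Gamma]\!])=[\![\mathcal K\circ\Gamma]\!]$. Each depends only on $[\![\mathcal K]\!]$, and $c_{\mathcal K}(\Omega)=[\![\mathcal K]\!]$ if $\mathcal K$ is consistent.

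A well-ordered list of definable sets ending with $\Omega$ yields a *priority selection*. It intersects each nonempty $X$ with the first entry that meets $X$. This is minimization over the total preorder that ranks each world by the first entry containing it.

Every selection $c$ comes from an AGM operator. To see this, fix once and for all a base $\beta(X)$ defining each $X\in\mathcal D$, and put
$$\mathcal K\circ_c\Gamma=\beta\big(d([\![\Gamma]\!])\big).$$
Here $d=c$ if $[\![\mathcal K]\!]=c(\Omega)$. Otherwise $d$ is the priority selection of the list $[\![\mathcal K]\!],\Omega$. Then (G4) is immediate, (S1) gives (G1) and (G3), and (S2) gives (G5) and (G6). Postulate (G2) is (S2) with $X=\Omega$.

**Definition 3 (revealed cycle).** Given a selection $c$, write $xRy$ if $x\in c(X)$ and $y\in X$ for some $X\in\mathcal D$. Write $xPy$ if $X$ can be chosen with $y\notin c(X)$ as well. A *revealed cycle of length $n$* is a closed walk $x_0Rx_1R\dots Rx_{n-1}Rx_0$ with at least one step in $P$.

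**Lemma 2 (revealed preference).**

(a) *If $c(X)$ meets $Y$ and $c(Y)$ meets $X$, then $c(X)\cap Y=c(Y)\cap X$. Revealed cycles have length at least 3.*

(b) *If $xPy$ holds for $c_{\mathcal K}$, then $x\prec_{\mathcal K}y$ in every representation of the operator.*

*Proof.* (a) By (S2), both sets equal $c(X\cap Y)$. If $X$ witnesses $xPy$ and $Y$ witnesses $yRx$, this gives $y\in c(X)$, a contradiction. Also $xPx$ is impossible.

(b) Let $X$ witness $xPy$. If $y\preceq_{\mathcal K}x$, min-retractivity puts $y$ into $c_{\mathcal K}(X)$. ∎

The next notions depend only on the logic.

**Definition 4 (loop, girth).** A definable set $W$ *escapes* a set $U\subseteq\Omega$ if some nonempty definable subset of $W$ is disjoint from $U$.

For $n\ge3$, an *$n$-loop* consists of pairwise disjoint nonempty definable sets $V_i$ and definable sets $E_i\supseteq V_i\cup V_{i+1}$, for $i\in\mathbb Z_n$, such that every definable set meeting at least three of the $V_i$ escapes $\bigcup_iE_i$.

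The *girth* $g(\mathbb L)$ is the least $n$ for which an $n$-loop exists, and $\infty$ if there is none.

Loops are the critical loops of [8], phrased in terms of model sets. The critical loops of [7] are the 3-loops. Those papers also ask for a base inconsistent with every $E_i$, which exists here because $\Omega$ escapes $\bigcup_iE_i$. Since $E_i$ does not escape this union, it meets no $V_j$ other than $V_i$ and $V_{i+1}$.

**Definition 5 (forcing).** $\mathbb L$ *forces* an oriented graph $G$ if there are an AGM operator, a base $\mathcal K$ and distinct worlds $x_a$, one for each vertex $a$, such that every representation of the operator has $x_a\prec_{\mathcal K}x_b$ whenever $a\to b$.

By Lemma 2(b) and the construction of $\circ_c$, it suffices to find a selection with $x_aPx_b$ for all arcs $a\to b$.

## 5 The Representation Theorem

**Theorem 3.** *Let $\mathbb L$ be any logic, and let $g=g(\mathbb L)$. A base change operator satisfies (G1)–(G6) iff it is compatible with a min-friendly faithful assignment that has no strict cycle of length less than $g$.*

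*If $g$ is finite, this bound is optimal: $\mathbb L$ forces the directed cycle of length $g$. If $g=\infty$, the assignment can be chosen to consist of total preorders.*

The case $g=\infty$ is due to [8]. We first build assignments whose strict cycles are all revealed. We then turn shortest revealed cycles into loops, and loops into operators, preserving length each time.

### 5.1 From Postulates to Assignments

The first lemma combines the encoding of [7] with Richter's classical argument [12].

**Lemma 4 (encoding).** *Let $\circ$ be an AGM operator.*

(a) *It has a representation in which each $\prec_{\mathcal K}$ is the relation $P$ of $c_{\mathcal K}$.*

(b) *It is total preorder representable iff no $c_{\mathcal K}$ has a revealed cycle.*

*Proof.* Fix $\mathcal K$. Suppose that $\preceq$ is total, contains $R$, and has a strict part containing $P$. Then for $X\in\mathcal D$, each element of $c_{\mathcal K}(X)$ is minimal in $X$ and strictly below every element of $X\setminus c_{\mathcal K}(X)$. Together with (S1), this gives compatibility and min-friendliness. Taking $X=\Omega$ gives the first two faithfulness conditions, which are vacuous for inconsistent $\mathcal K$. The third holds if we choose one relation for each set $[\![\mathcal K]\!]$.

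(a) Put $x\preceq y$ iff not $yPx$. By Lemma 2(a), this relation is total, contains $R$, and has strict part $P$.

(b) If a selection is minimization over a total preorder, then $R$ is contained in that preorder and $P$ in its strict part. So there is no revealed cycle.

Conversely, suppose there is no revealed cycle. Then $P$ lies in the strict part of the reflexive transitive closure of $R$. Every preorder extends to a total preorder that preserves its strict part [9]. Such an extension is as required. ∎

**Lemma 5 (shortest cycles).** *Suppose that the shortest revealed cycle of a selection $c$ has length $n$. Then there is an $n$-loop such that every choice of $y_i\in V_i$ satisfies*
$$y_0Ry_1R\dots Ry_{n-1}Py_0.\tag{1}$$

*Proof.* Write the cycle as $x_0R\dots Rx_{n-1}Px_0$. Let $E_i$ witness the step starting at $x_i$, with $x_0\notin c(E_{n-1})$. Put $V_i=c(E_i)\cap E_{i-1}$. Then $x_i\in V_i$ and $V_i\cup V_{i+1}\subseteq E_i$.

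If $V_0$ met $c(E_{n-1})$, Lemma 2(a) would give $V_0\subseteq c(E_{n-1})$, contrary to the choice of $x_0$. This proves (1).

If $V_i$ met $V_j$ for $i<j$, we could take $y_i=y_j$ and delete the steps between them from (1). This would give a shorter revealed cycle. Hence the $V_i$ are pairwise disjoint.

Now let a definable $W$ meet $V_j$ for all $j$ in a three-element set $J$. Choose the worlds in (1) so that $y_j\in W$ for $j\in J$. These three worlds cut the cycle into three segments, each of length at most $n-2$. We claim that $c(W)$ is disjoint from every $E_l$, so that $W$ escapes $\bigcup_l E_l$.

Suppose $w\in c(W)\cap E_l$. Then $y_lRw$. Some $j\in J$ satisfies $(l-j)\bmod n\le n-3$. If $y_j\notin c(W)$, then $y_jR\dots Ry_lRwPy_j$ is a revealed cycle of length at most $n-1$. Hence $y_j\in c(W)$.

Consider a segment whose last world lies in $c(W)$. That world is $R$-related to the first world of the segment, which closes a walk of length at most $n-1$. By minimality, this walk has no $P$-step. So the segment has no $P$-step, and its first world also lies in $c(W)$.

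Apply this three times, going backwards from $y_j$. It follows that (1) has no $P$-step, a contradiction. ∎

### 5.2 From Loops to Operators

We extend the construction that [7] uses for three bases. Given sets $V_a$, write
$$I(W)=\{a\mid W\text{ meets }V_a\}.$$

**Lemma 6 (realization).** *Let $V_a$ be pairwise disjoint nonempty definable sets indexed by the vertices of an oriented graph, and let $U\subseteq\Omega$. Suppose that $\to$ linearly orders $I(W)$ for every definable $W$ that does not escape $U$. Well-order the nonempty definable sets disjoint from $U$ as $(N_\alpha)$, and put*
$$c(W)=\begin{cases}W\cap N_\alpha&\text{if $W$ escapes $U$, with $\alpha$ least such that $N_\alpha$ meets $W$,}\\ W\cap V_a&\text{if $W$ does not escape $U$ and $a$ is first in $I(W)$,}\\ W&\text{if $W$ does not escape $U$ and $I(W)=\emptyset$.}\end{cases}$$
*Then $c$ is a selection. Moreover, suppose that $a\to b$ and that some definable $E$ satisfies $V_a\cup V_b\subseteq E\subseteq U$ and $I(E)=\{a,b\}$. Then $xPy$ for all $x\in V_a$ and $y\in V_b$.*

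*Proof.* A definable set escapes $U$ iff it meets some $N_\alpha$. So $c$ is well defined, and (S1) is clear.

For (S2), let a definable $Y\subseteq W$ meet $c(W)$. In the first case, $Y$ meets $N_\alpha$ and no earlier entry. In the second, $Y$ does not escape $U$, and $a\in I(Y)\subseteq I(W)$, so $a$ is first in $I(Y)$. In the third, $Y$ falls under the third case too. Each time $c(Y)=c(W)\cap Y$.

Finally, $E$ does not escape $U$, so $c(E)=V_a$. Thus $E$ witnesses $xPy$. ∎

*Proof of Theorem 3.* The "if" direction follows from Theorem 1. For an AGM operator, Lemma 5 shows that no revealed cycle is shorter than $g$. Lemma 4 then provides the required assignment, consisting of total preorders if $g=\infty$.

If $g$ is finite, take a $g$-loop and put $U=\bigcup_iE_i$. Choose a tournament on $\mathbb Z_g$ containing all arcs $i\to i+1$. Definable sets $W$ that do not escape $U$ have $|I(W)|\le2$, so Lemma 6 applies. Taking $E=E_i$ shows that the directed cycle is forced. ∎

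**Example 1.** Every $n\ge3$ is the girth of a logic. Take the worlds $\mathbb Z_n\cup\{*\}$ and sentences with model sets $\{i,i+1\}$ and $\{*\}$. The other definable sets are $\Omega$, $\emptyset$ and the singletons.

The sets $V_i=\{i\}$ and $E_i=\{i,i+1\}$ form an $n$-loop, because only $\Omega$ meets three $V_i$. In any loop, each $E_i$ meets exactly two $V_j$, so it is one of the two-element sets. The $V_i$ therefore trace a cycle in the $n$-gon, and the loop has length $n$.

## 6 The Trichotomy Theorem

The logics of Example 1 cannot restate their sentences in a fresh vocabulary. We show that this ability leaves only three possible girths.

**Definition 6 (replicable).** A *symmetry* is a bijection $\sigma:\mathcal D\to\mathcal D$ such that $\sigma(X\cap Y)=\sigma(X)\cap\sigma(Y)$, and $\sigma(X)=\emptyset$ iff $X=\emptyset$.

A logic is *replicable* if, for every finite family $\mathcal A$ of nonempty definable sets and every $m$, there are symmetries $\sigma_1,\dots,\sigma_m$ with
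$$\sigma_1(A_1)\cap\dots\cap\sigma_m(A_m)\ne\emptyset\quad\text{for all }A_1,\dots,A_m\in\mathcal A.$$
We call such symmetries *independent for $\mathcal A$*.

Symmetries and their inverses preserve inclusion, disjointness, and escape from finite unions of definable sets.

Every propositional fragment over infinitely many atoms that is closed under permuting atoms is replicable: move the finitely many atoms involved to $m$ disjoint blocks. The same holds for equality-free first-order fragments closed under renaming, with infinitely many symbols of each kind and arity. There, models over disjoint vocabularies combine on the product of their domains, with each vocabulary reading its own coordinate.

**Definition 7 (tight).** A logic is *$k$-tight* if, for any nonempty definable $A_1,\dots,A_k$, some definable set meets every $A_i$ and does not escape $A_1\cup\dots\cup A_k$.

The $A_i$ may coincide, so $(k+1)$-tightness implies $k$-tightness. Logics with disjunction are $k$-tight for every $k$.

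**Theorem 7.** *Let $\mathbb L$ be replicable. Then $g(\mathbb L)\in\{3,4,\infty\}$. All AGM operators are total preorder representable iff $g(\mathbb L)=\infty$, and this holds iff $\mathbb L$ is 3-tight. Furthermore:*

1. *If $g(\mathbb L)=3$, then $\mathbb L$ forces every oriented graph.*
2. *If $g(\mathbb L)=4$, then $\mathbb L$ forces exactly the oriented graphs without a directed triangle.*
3. *If $g(\mathbb L)=\infty$ and some two consistent bases are jointly inconsistent, then $\mathbb L$ forces exactly the acyclic oriented graphs.*

In these cases, Theorem 3 therefore excludes every finite pattern of strict preferences that can be excluded at all.

The proof distinguishes logics by their tightness. The first step does not need replicability.

**Lemma 8 (tight logics).** *A 3-tight logic has girth $\infty$. A logic that is 2-tight but not 3-tight has girth 3.*

*Proof.* In a loop, every definable set meeting $V_0,V_1,V_2$ escapes $\bigcup_iE_i\supseteq V_0\cup V_1\cup V_2$. This contradicts 3-tightness.

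For the second claim, let $A_0,A_1,A_2$ violate 3-tightness, and let $A$ be their union. Start with $V_i=A_i$. For $i=0,1,2$ in turn, with indices modulo 3, choose a definable $E_i$ that meets the current $V_i$ and $V_{i+1}$ and does not escape their union. Then intersect both of these sets with $E_i$.

At the end, $\emptyset\ne V_i\subseteq A_i$ and $V_i\cup V_{i+1}\subseteq E_i$, and no $E_i$ escapes $A$.

A definable $W$ meeting all three $V_i$ has a nonempty definable subset $Z$ disjoint from $A$. If $Z$ met some $E_i$, then $E_i$ would escape $A$. Hence $W$ escapes $E_0\cup E_1\cup E_2$.

Finally, if $V_i$ met $V_{i+1}$, then $E_{i+1}$ would meet all three $V_j$. It would thus escape a union containing it, which is impossible. So we have a 3-loop. ∎

### 6.1 Logics That Are Not 2-Tight

Independent copies of a pair violating 2-tightness provide one escaping subset for each copy. The difficulty is that these subsets may all differ, while a loop needs a single subset that avoids all its $E_i$. A random choice of the $V_i$ overcomes this.

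**Lemma 9 (separation).** *Let $\mathbb L$ be replicable and not 2-tight, and let $n\ge3$. There are pairwise disjoint nonempty definable sets $V_1,\dots,V_n$ and definable sets $E_{ab}=E_{ba}\supseteq V_a\cup V_b$, for $a\ne b$, such that every definable set meeting both $V_a$ and $V_b$ escapes*
$$\bigcup\{E_{a'b'}\mid\{a',b'\}\ne\{a,b\}\}.$$

*Proof.* Choose nonempty definable $A^0,A^1$ such that every definable set meeting both escapes their union. They are disjoint, since otherwise $A^0\cap A^1$ would be a counterexample.

For a large $m$, to be fixed below, take symmetries $\sigma_1,\dots,\sigma_m$ independent for $\{A^0,A^1\}$. Put $A^i_t=\sigma_t(A^i)$.

*Step 1: patterns.* A nonempty definable $Z$ *has pattern* $p\in\{0,1,*\}^m$ if, for each $t$,

- $Z\subseteq A_t^{p_t}$ when $p_t\in\{0,1\}$, and
- $Z$ is disjoint from $A_t^0\cup A_t^1$ when $p_t=*$.

In that case,
$$p_t\ne i\ \text{ implies }\ Z\cap A_t^i=\emptyset\qquad(i\in\{0,1\}).\tag{2}$$

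Every nonempty definable set has a subset with a pattern. Indeed, go through $t=1,\dots,m$ and intersect the current set with one of $A_t^0,A_t^1$ whenever it meets one.

Let $\operatorname{tr}(W)$ be the set of patterns of nonempty definable subsets of $W$. It is finite and monotone in $W$.

*Step 2: making patterns unavoidable.* For each word $u\in\{0,1\}^m$, start with $C_u=\bigcap_tA_t^{u_t}$. These sets are nonempty and pairwise disjoint.

Process the unordered pairs of distinct words $u,v$ one after another. Among the definable sets meeting the current $C_u$ and $C_v$, of which $\Omega$ is one, choose $W_{uv}$ with $|\operatorname{tr}(W_{uv})|$ least. Replace $C_u$ and $C_v$ by their intersections with $W_{uv}$.

For the final sets, we have
$$\text{if $W\in\mathcal D$ meets $C_u$ and $C_v$, then }\operatorname{tr}(W_{uv})\subseteq\operatorname{tr}(W).\tag{3}$$
Indeed, $W\cap W_{uv}$ also meets both sets, so it was a candidate when $W_{uv}$ was chosen. Minimality gives $\operatorname{tr}(W\cap W_{uv})=\operatorname{tr}(W_{uv})$.

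If $u_t\neq v_t$, then $W_{uv}$ meets $A_t^0$ and $A_t^1$, so it escapes their union. By Step 1,
$$\text{if $u_t\ne v_t$, then some $p\in\operatorname{tr}(W_{uv})$ has }p_t=*.\tag{4}$$

*Step 3: choosing words.* Choose $u^1,\dots,u^n\in\{0,1\}^m$ independently and uniformly. Call a coordinate $s$ *private for $a$* if all the other $n-1$ words have the letter $1-u^a_s$ there.

Call a pair $\{a,b\}$ *good* if $u^a\ne u^b$ and there are a pattern $p\in\operatorname{tr}(W_{u^au^b})$, a coordinate $s$ private for $a$, and a coordinate $t$ private for $b$, such that
$$p_s\ne u^b_s\quad\text{and}\quad p_t\ne u^a_t.\tag{5}$$
This condition is symmetric in $a$ and $b$.

Fix $a\ne b$. Let $D$ be the set of coordinates where $u^a$ and $u^b$ differ, and let $d=|D|$. By Chebyshev's inequality, $d<m/3$ has probability at most $9/m$.

Now condition on values of $u^a,u^b$ with $d\ge m/3$. For each $t\in D$, use (4) to fix a pattern $p^t\in\operatorname{tr}(W_{u^au^b})$ with $p^t_t=*$. These choices do not depend on the other words.

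At each coordinate in $D$, the pattern $p^t$ differs from $u^a$ or from $u^b$. It therefore differs from one of the two words on at least $d/2$ coordinates in $D$. After exchanging $a$ and $b$ if necessary, we obtain $T\subseteq D$ with $|T|\ge d/2$ such that, for each $t\in T$, the set
$$S_t=\{s\in D\mid p^t_s\ne u^b_s\}$$
has at least $d/2$ elements.

Each coordinate in $D$ is private for $a$ with probability $q=2^{2-n}$, independently of the other coordinates. The same holds for $b$. If some $t\in T$ is private for $b$, and every $S_t$ with $t\in T$ contains a coordinate private for $a$, then the pair is good. By the union bound, this fails with probability at most $(d+1)(1-q)^{d/2}$.

Consequently, the probability that some pair is not good is at most
$$\binom n2\left(\frac9m+(m+1)(1-q)^{m/6}\right).$$
Fix $m$ so that this is less than 1, and choose words for which all pairs are good.

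*Step 4: the required sets.* Put
$$V_a=C_{u^a},\qquad E_{ab}=\bigcap\{A_t^{u^a_t}\mid u^a_t=u^b_t\},$$
where an empty intersection is $\Omega$. The words are distinct, so the $V_a$ are pairwise disjoint. Clearly $V_a\cup V_b\subseteq E_{ab}$.

Let a definable $W$ meet $V_a$ and $V_b$, and take $p,s,t$ as in (5). By (3), some $Z\subseteq W$ has pattern $p$.

Consider a pair $\{a',b'\}\ne\{a,b\}$. If it omits $a$, then $u^{a'}_s=u^{b'}_s=u^b_s$, because $s$ is private for $a$. Hence $E_{a'b'}\subseteq A_s^{u^b_s}$, which is disjoint from $Z$ by (2) and (5). If the pair omits $b$, the same argument applies with $t$. Thus $Z$ avoids all these sets $E_{a'b'}$. ∎

**Lemma 10 (triangle-free patterns).** *A replicable logic that is not 2-tight forces every oriented graph without a directed triangle. Its girth is at most 4.*

*Proof.* Let $G$ be such a graph on $\{1,\dots,n\}$. Adding isolated vertices, we may assume $n\ge3$. Take the sets from Lemma 9, and put $U=\bigcup_{a\to b}E_{ab}$.

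If $a\ne b$ are not adjacent, every definable set meeting $V_a$ and $V_b$ escapes $U$. So if a definable $W$ does not escape $U$, then $G$ induces a tournament on $I(W)$. This tournament has no directed triangle and is therefore a linear order.

Also $I(E_{ab})=\{a,b\}$. Otherwise $E_{ab}$ would meet $V_a$ and a third set $V_{b'}$, and would escape a union containing $E_{ab}$.

Lemma 6 now shows that $G$ is forced. In particular the directed 4-cycle is forced, so $g(\mathbb L)\le4$ by Theorem 3. ∎

### 6.2 From One Triangle to All Patterns

**Lemma 11 (amplification).** *A replicable logic of girth 3 forces every oriented graph.*

*Proof.* It suffices to force every tournament on $\{1,\dots,n\}$. Take a 3-loop, and call its disjoint sets $B_0,B_1,B_2$. For $i\ne j$, let $F_{ij}$ be the set of the loop that contains $B_i\cup B_j$. Put $F_{ii}=B_i$.

Choose symmetries $\sigma_f$ independent for $\{B_0,B_1,B_2\}$, one for each map $f:\{1,\dots,n\}\to\{0,1,2\}$. Define
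$$V_a=\bigcap_f\sigma_f(B_{f(a)}),\qquad E_{ab}=\bigcap_f\sigma_f(F_{f(a)f(b)}),\qquad U=\bigcup_{a\ne b}E_{ab}.$$
The $V_a$ are nonempty and pairwise disjoint, and $V_a\cup V_b\subseteq E_{ab}$. For every $f$,
$$U\subseteq\sigma_f(F_{01})\cup\sigma_f(F_{12})\cup\sigma_f(F_{20}).$$

Suppose that a definable $W$ meets three of the $V_a$. Choose $f$ injective on their indices. Then $W$ meets all three sets $\sigma_f(B_i)$. It therefore escapes the union on the right, and hence escapes $U$.

Thus $|I(W)|\le2$ whenever $W$ does not escape $U$. In particular, $I(E_{ab})=\{a,b\}$. Lemma 6 now applies to any tournament. ∎

*Proof of Theorem 7.* By Lemmas 8 and 10, the girth is $\infty$ if $\mathbb L$ is 3-tight, and at most 4 otherwise. Theorem 3 gives the equivalence with total preorder representability.

Item 1 is Lemma 11. If the girth is 4, then $\mathbb L$ is not 2-tight, by Lemma 8. Item 2 therefore follows from Lemma 10 and Theorem 3.

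For item 3, Theorem 3 shows that forced graphs are acyclic. Conversely, it suffices to force the linear order on $\{1,\dots,n\}$. Take disjoint nonempty definable sets $X,Y$, and let $X_t,Y_t$ be their images under $n$ independent symmetries. Put $W_a=\bigcap_{t<a}Y_t$, and pick $x_a\in W_a\cap X_a$.

The priority selection of $X_1,\dots,X_n,\Omega$ maps $W_a$ to $W_a\cap X_a$. For $b>a$, we have $x_b\in W_a\setminus X_a$. Hence $x_aPx_b$. ∎

## 7 Postulates for Total Preorder Representability

The known way to restore transitivity is the infinite postulate scheme (Acyc) [5, 6, 8]. Its instance for three bases reads:

- (Acyc₃) If $(\mathcal K\circ\Gamma_1)\cup\Gamma_0$, $(\mathcal K\circ\Gamma_2)\cup\Gamma_1$ and $(\mathcal K\circ\Gamma_0)\cup\Gamma_2$ are each consistent, then so is $(\mathcal K\circ\Gamma_2)\cup\Gamma_0$.

We ask when the scheme has a finite replacement.

**Definition 8 (universal postulate).** A *universal postulate* asserts a quantifier-free formula for all values of its variables, which range over bases. The formula may use $\circ$, possibly nested, and any fixed constants, operations and relations on bases. Its *size* is the number of occurrences of $\circ$.

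A set of universal postulates *captures total preorders* if the AGM operators satisfying it are exactly the total preorder representable ones.

**Theorem 12.** *Let $\mathbb L$ be a logic.*

(a) *If $\mathbb L$ is 3-tight, the empty set captures total preorders.*

(b) *If $\mathbb L$ is 2-tight but not 3-tight, (Acyc₃) captures total preorders, and the empty set does not.*

(c) *If $\mathbb L$ is replicable and not 2-tight, no set of universal postulates of bounded size captures total preorders. In particular, no finite set does.*

*Proof.* Part (a) and the negative claim in (b) follow from Lemma 8 and Theorem 3.

(b) We first check that an AGM operator satisfies (Acyc₃) iff no $c=c_{\mathcal K}$ has a revealed cycle of length 3. Write $X_i=[\![\Gamma_i]\!]$. The premise of (Acyc₃) says that there are worlds $x_i\in c(X_i)\cap X_{i-1}$, with indices modulo 3. If its conclusion fails, then $x_0Rx_1Rx_2Px_0$.

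Conversely, the witnesses $X_i$ of such a cycle satisfy the premise, with $x_0\notin c(X_2)$. The conclusion and Lemma 2(a) would give $x_0\in c(X_0)\cap X_2\subseteq c(X_2)$, a contradiction.

By Lemma 4(b), it remains to exclude a shortest revealed cycle of length $n\ge4$. Take the sets $V_i$ from Lemma 5. By 2-tightness, some definable $W$ meets $V_0$ and $V_2$ without escaping their union. So $c(W)$ meets $V_0\cup V_2$.

- If $c(W)$ meets $V_0$, then $y_0Ry_2$ for some $y_0\in V_0$ and $y_2\in V_2$. This shortens (1).
- Otherwise $y_2Py_0$ for some $y_2\in V_2$ and $y_0\in V_0$. Then $y_0Ry_1Ry_2Py_0$ has length 3.

Both cases contradict the minimality of $n$.

(c) Suppose that a set $\Pi$ of postulates of size at most $k$ captures total preorders. Let $G$ be a directed cycle of length $n>\max(k,3)$. Let $c$ be the selection constructed for $G$ in Lemma 10, using the list $(N_\alpha)$ of Lemma 6. The AGM operator $\circ_c$ is not total preorder representable. So it violates some postulate in $\Pi$ at some tuple of bases.

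For each arc $e$ of $G$, let $c_e$ be the priority selection of the following list: first the $N_\alpha$, then the $V_a$ in the order of the directed path $G-e$, and finally $\Omega$. All selections of $\circ_{c_e}$ are priority selections, so they have no revealed cycles. By Lemma 4(b), $\circ_{c_e}$ is total preorder representable. It therefore satisfies $\Pi$.

If $W$ escapes $U$, then $c_e(W)=c(W)$. If it does not, then $I(W)$ is empty, a singleton, or the set of endpoints of an arc. Hence $c_e(W)=c(W)$ unless $I(W)$ is the set of endpoints of $e$. In particular, $c_e(\Omega)=c(\Omega)$. It follows that
$$\mathcal K\circ_{c_e}\Gamma=\mathcal K\circ_c\Gamma$$
as bases, unless $I([\![\Gamma]\!])$ is the set of endpoints of $e$.

Evaluating the violated instance applies $\circ_c$ to at most $k$ pairs of bases. Each pair is exceptional for at most one arc. Since $n>k$, some $\circ_{c_e}$ agrees with $\circ_c$ on all these pairs. By induction on subterms, every term in the instance has the same value under both operators. So $\circ_{c_e}$ violates the instance too, a contradiction. ∎

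## 8 Classifying Concrete Logics

By Lemma 8 and Theorems 7 and 12, each replicable logic belongs to exactly one row of the following table. We verify that every row occurs. All vocabularies are infinite.

| Tightness | Girth | Additional universal postulates needed for preorders | Examples |
|---|---|---|---|
| 3-tight | $\infty$ | none | logics with disjunction, 3-CNF |
| 2-tight, not 3-tight | 3 | (Acyc₃) | 2-CNF |
| not 2-tight | 3 | no finite set suffices | literals, Horn logic, $\mathcal{EL}^\bot$ |
| not 2-tight | 4 | no finite set suffices | two-topic logic |

**Example 2 (bounded clauses).** The logic $k$-CNF of clauses with at most $k$ literals is $k$-tight. Given $k$ consistent bases, choose a satisfying assignment for each, on the finite set of all their atoms. Any other assignment differs from each chosen one at some atom. It is therefore excluded by a clause of at most $k$ literals that all the chosen assignments satisfy. These clauses define the required set.

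Thus KM's theorem holds for 3-CNF, although this logic cannot express $p\lor q\lor r\lor s$.

In contrast, 2-CNF is not 3-tight, because its definable sets are closed under coordinatewise majority. If one of them meets the sets $pqr=100$, $010$ and $001$, it also meets the definable set $pqr=000$.

**Example 3 (Horn-like logics).** For literals, and for Horn clauses, definable sets are closed under coordinatewise conjunction. A definable set meeting $pq=10$ and $pq=01$ thus meets $pq=00$, so 2-tightness fails.

Moreover, the sets $pqr=110,101,011$ form a 3-loop together with the sets $p=1$, $r=1$ and $q=1$. Indeed, any definable set meeting the first three also meets $pqr=000$.

The same argument covers every replicable first-order fragment that is preserved under direct products and contains the sentences $Q(a)$ and $\forall x\,\neg Q(x)$ for all unary predicates $Q$. Read these sentences as $q=1$ and $q=0$. Examples are $\mathcal{EL}^\bot$ knowledge bases, and existential rules with facts and negative constraints.

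**Example 4 (two-topic logic).** Split the atoms into two infinite sorts, and admit every propositional formula that uses only one sort. Permutations within the sorts show that this logic is replicable. Its definable sets are the products $X\times Y$ of propositionally definable sets.

Let $p$ and $q$ have different sorts. A product meeting $pq=11$ and $pq=00$ meets $pq=10$. So the logic is not 2-tight.

Suppose that it had a 3-loop with $V_i=X_i\times Y_i$. The definable set
$$W=(X_0\cup X_1\cup X_2)\times(Y_0\cup Y_1\cup Y_2)$$
meets every $V_i$. Each $X_i\times Y_j$ lies in some $E_l$, because some $E_l$ is a product containing $V_i$ and $V_j$. Thus $W$ does not escape $\bigcup_lE_l$, a contradiction.

The girth is therefore 4. In particular, the three-base loop criterion of the preliminary report [7] fails even for a replicable logic. By Theorem 7, adding loops of length 4 repairs it for all such logics.

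For constraint languages, tightness has an algebraic test. Let $\mathbf A$ be a finite relational structure with domain $A$, whose relations include equality and all singletons. Let $\mathbb L_{\mathbf A}$ have the atomic formulas over infinitely many variables as sentences, and the variable assignments as worlds. Permuting variables shows that it is replicable. A *$k$-ary polymorphism* is a homomorphism $\mathbf A^k\to\mathbf A$.

**Corollary 13.** *For such $\mathbf A$, all AGM operators of $\mathbb L_{\mathbf A}$ are total preorder representable iff every ternary polymorphism is a projection. Some finite set of universal postulates captures total preorders iff every binary polymorphism is a projection.*

*Proof.* By Theorems 7 and 12, it suffices to show that $\mathbb L_{\mathbf A}$ is $k$-tight iff every $k$-ary polymorphism is a projection.

Let $f$ be a $k$-ary polymorphism that is not a projection. Take a variable $x_d$ for each $d\in A^k$, and define $X_i$ by requiring $x_d=d_i$ for all $d$. Definable sets are closed under $f$. So one that meets every $X_i$ also meets the set defined by $x_d=f(d)$ for all $d$. That set is disjoint from every $X_i$, and $k$-tightness fails.

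Conversely, suppose that every $k$-ary polymorphism is a projection. Given $k$ consistent bases, choose a satisfying tuple for each, over a common nonempty list of variables. The relation consisting of these at most $k$ tuples is preserved by all polymorphisms, since applying a polymorphism to them amounts to applying a $k$-ary one.

A nonempty relation preserved by all polymorphisms of a finite structure is definable by an existentially quantified conjunction of atomic formulas and equalities [3]. Dropping the quantifiers gives a definable set that meets all $k$ model sets and lies in their union. ∎

## 9 Related Work

The closest work is that of Falakh, Rudolph and Sauerwald [7, 8]. We take from it the framework, the canonical relation of Lemma 4(a), critical loops and their connection to cycles, and the well-ordering device of Lemma 6. The equivalence between loop-freeness and total preorder representability is proved in [8], for more general notions of base than ours. Our 3-tightness weakens two properties studied there: closure under disjunction, and definability of all sets of at most three worlds. Theorem 3 refines their results by length. Theorems 7 and 12 add the classification of replicable logics.

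Delgrande and Peppas [5] discovered the failure of transitivity in Horn revision and introduced (Acyc). Delgrande, Peppas and Woltran [6] extended that approach to general logics with finitely many worlds.

Yaggie and Turán [14] proved that Horn revision by total preorders has no finite characterization in their formalism of postulates. Theorem 12 locates the boundary of this phenomenon among all replicable logics, for postulates as in Definition 8. Its last step, breaking a long cycle at a place that a short postulate does not inspect, is a familiar technique; see also Ben-Naim [2]. Lemma 9 makes it available without assumptions on connectives.

In choice theory, (S2) is Arrow's axiom, and Lemma 4(b) is a form of Richter's theorem [12]. Caradonna [4] characterizes the choice domains on which the weak axiom of revealed preference implies rationalizability by a total preorder. For demand functions, shortest revealed cycles can be arbitrarily long [13, 11]. That statement concerns individual choice functions, whereas the girth is the minimum over all operators of a logic.

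## 10 Conclusion

For finite bases in any monotonic logic, AGM revision can be represented without strict cycles shorter than the girth, and no larger bound works. In replicable logics the girth is 3, 4 or infinite. For these logics, 3-tightness decides whether KM's theorem holds, and 2-tightness decides whether finitely many universal postulates can restore it. Example 1 shows that the restriction on the girth fails without replicability.

Our description of forced patterns concerns strict preferences. It remains open which combinations of strict preferences and ties are unavoidable.

## References

[1] C. E. Alchourrón, P. Gärdenfors, D. Makinson. On the logic of theory change: partial meet contraction and revision functions. *J. Symbolic Logic* 50, 1985.

[2] J. Ben-Naim. Lack of finite characterizations for the distance-based revision. *KR*, 2006. arXiv:cs/0606082.

[3] V. G. Bodnarchuk, L. A. Kaluzhnin, V. N. Kotov, B. A. Romov. Galois theory for Post algebras I, II. *Cybernetics* 5, 1969. Independently: D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.* 27, 1968.

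[4] P. P. Caradonna. How strong is the weak axiom? Working paper, 2020.

[5] J. P. Delgrande, P. Peppas. Belief revision in Horn theories. *Artificial Intelligence* 218, 2015.

[6] J. P. Delgrande, P. Peppas, S. Woltran. General belief revision. *J. ACM* 65(5), 2018.

[7] F. M. Falakh, S. Rudolph, K. Sauerwald. A general Katsuno-Mendelzon-style characterization of AGM belief base revision for arbitrary monotonic logics. arXiv:2104.14512, 2021.

[8] F. M. Falakh, S. Rudolph, K. Sauerwald. AGM belief revision, semantically. arXiv:2112.13557.

[9] B. Hansson. Choice structures and preference relations. *Synthese* 18, 1968, Lemma 3.

[10] H. Katsuno, A. O. Mendelzon. Propositional knowledge base revision and minimal change. *Artificial Intelligence* 52, 1991.

[11] H. Peters, P. Wakker. Cycle-preserving extension of demand functions to new commodities. *J. Mathematical Economics* 25, 1996.

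[12] M. K. Richter. Revealed preference theory. *Econometrica* 34, 1966.

[13] W. Shafer. Revealed preference cycles and the Slutsky matrix. *J. Economic Theory* 16, 1977.

[14] J. Yaggie, G. Turán. Characterizability in Horn belief revision. *JELIA*, 2016.
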